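# Randomized Non-preemptive Scheduling with Testing: The Optimal Ratio under Sequential Assignment Tends to 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with testing, a job either runs for a known upper bound, or it is tested and then runs for a time that only the test reveals. For non-preemptive makespan minimization on $m$ identical machines, the best published competitive ratio for large $m$ is $2.8019$, while the lower bounds approach $2$. We close this gap asymptotically for randomized algorithms under sequential assignment, where each test result is available before the next job is assigned. For arbitrary testing times and an oblivious adversary, our algorithm has ratio $2+O((\log m/m)^{1/4})$. No randomized algorithm is better than $(2-3/\sqrt m)$-competitive, even with unit tests and preemption. The algorithm does not need to see the jobs in advance. Hence the optimal randomized ratio also tends to $2$ in the fully-online setting, provided that the jobs arrive in random order and their number is known.

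## 1 Introduction

Graham's List Scheduling [8] puts each job on a least-loaded machine. It keeps the makespan within a factor of $2$ of the optimum, and it does not need to know the length of a job before placing it. We ask whether this factor survives when the scheduler must also decide which jobs are worth exploring.

In *scheduling with testing*, there are $n$ jobs and $m$ identical machines. Job $j$ has an upper bound $u_j$, a testing time $t_j\ge0$ and a hidden processing time $p_j\in[0,u_j]$. Run untested, it takes time $u_j$. If it is tested, it takes time $t_j+p_j$ and the value $p_j$ is revealed. The offline optimum knows all $p_j$ and chooses the faster mode for each job. In the *non-preemptive* setting, a job and its test occupy one machine without interruption.

Albers and Eckl [2] introduced this problem on parallel machines. With preemption, they showed that the optimal deterministic ratio tends to $2$. Without preemption, they obtained bounds approaching $2$ and $3.1016$. They asked to close this gap, and they proposed the *fully-online* setting, where jobs arrive one at a time, for further study.

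We work with *sequential assignment*. The algorithm knows all $t_j$ and $u_j$. It repeatedly selects a job, fixes its mode and irrevocably appends it to a machine. If the job is tested, the algorithm learns $p_j$ before the next assignment. Information is revealed in the same way in the fully-online setting, which [2] and [5] treat as a generalization of the problem. A more restrictive *timed* model would let the algorithm use a result only for jobs that start after the test has ended. Our lower bound holds in both models. We claim our upper bound only for sequential assignment.

### 1.1 Related Work

Dürr et al. [4] introduced adversarial scheduling with testing on one machine with unit tests. For the makespan they obtained the tight ratios $\varphi\approx1.618$ (deterministic) and $4/3$ (randomized). Albers and Eckl [1] extended both to general tests.

On *parallel machines*, the SBS algorithm of [2] has limiting ratio $3.1016$, and a variant for uniform tests has limiting ratio $3$. Gong and Lin [7] improved these values to $2.9513$ and $2.8081$. The best published values that we know are $2.8019$ and $2.5276$, due to Gong et al. [6] (see the overview in [5]). All these algorithms are deterministic. Krekelberg et al. [9] raised the deterministic lower bound of [2] from $2-1/m$ to $2-1/(2m)$.

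In the *fully-online* setting with adversarial order, the Greedy algorithm of [2] has ratio $\varphi(2-1/m)$. Gong, Chen, Lin and Wang [5] gave a randomized algorithm with limiting ratio $3.1490$. They also showed that the optimal randomized testing rule for one machine has unbounded ratio on many machines.

We use several *known techniques*. Albers and Janke [3] estimate the average load from a random prefix of the input, for makespan minimization without tests. Rozhoň [11] uses a shuffle and a small tested sample to obtain asymptotically optimal ratios for the sum of completion times on one machine. Keeping one active machine per class of jobs follows harmonic bin packing [10]. Our lower bound adapts the randomly hidden long jobs of Shmoys, Wein and Williamson [12].

### 1.2 Contribution

We determine the limit of the optimal randomized ratio under sequential assignment. Table 1 gives an overview.

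**Table 1.** Non-preemptive ratios under sequential assignment for $m\to\infty$

| Setting | Previous upper bound | New upper bound (randomized) | Lower bound (randomized) |
|---|---|---|---|
| General tests | $2.8019$ [6] | $2$ | $2$ |
| Uniform tests | $2.5276$ [6] | $2$ | $2$ |
| Fully-online, random order, $n$ known | $3.1490$ (any order) [5] | $2$ | $2$ |

Our guarantee holds even against the preemptive optimum, and our lower bound holds even for preemptive algorithms. In this model, therefore, neither the testing decisions nor the lack of preemption adds anything to Graham's factor in the limit. The result is asymptotic: our error term is small only for very large $m$.

The algorithm obtains an estimate $T$ of the optimum from a sample. It then has two problems to solve.

First, jobs with $u_j\le T$ take longer than in the optimum whenever their mode is chosen wrongly. We show that they can still be packed to height $2T$ so that an average machine receives almost $T$ units of optimal work.

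Second, a job with $u_j=(1+\delta)T$ may meet a machine of load about $T$. Then either mode can lead to a ratio above $2$, and the algorithm tests the job. This goes wrong only if the optimum is at least $(1+\delta)T$. In that case the remaining jobs end about $\delta T$ before twice the optimum. We show that this slack pays for the expected loss, however many such jobs there are.

Section 2 contains the lower bound and the algorithm, and Section 3 treats fully-online arrivals. The supporting proofs are in Appendix A.

### 1.3 Preliminary Definitions

A randomized algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}$ for every instance fixed in advance. The *optimal running time* of job $j$ is $\rho_j=\min(u_j,t_j+p_j)$. We set
$$L=\frac1m\sum_j\rho_j,\qquad R=\max\Big(L,\ \max_j\rho_j\Big).$$
Then $R\le\mathrm{OPT}$, with or without preemption.

If $t_j>u_j$, we always run $j$ untested and treat it as a job with $t_j=u_j$ and $p_j=0$. This does not change $\rho_j$. We may therefore assume $t_j\le u_j$, which gives
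$$t_j\le\rho_j\le u_j,\qquad p_j\le\rho_j. \tag{1}$$

A job is *bad* if $t_j+p_j>u_j$. A bad job has $\rho_j=u_j$ and takes time at most $\rho_j+t_j$ when tested. Any other job takes time exactly $\rho_j$ when tested.

For $x>0$, the *volume at scale $x$* is
$$W(x)=\sum_j\min(\rho_j/x,\,1).$$
We let $W(0)$ be the number of jobs with $\rho_j>0$. The function $W$ is continuous, non-increasing and tends to $0$.

The *Greedy* algorithm of [2] tests $j$ if and only if $u_j\ge\varphi t_j$, and puts it on a least-loaded machine. Under this rule job $j$ takes time at most $\varphi\rho_j$ [2, Proposition 1]. Hence, if Greedy completes a partial schedule of makespan at most $M$, each of its jobs starts by time $M+\varphi L$, and
$$\mathrm{ALG}\le M+2\varphi R. \tag{2}$$

## 2 Non-preemptive Setting

### 2.1 Lower Bound

The lower bounds in [2] choose a long job in response to the algorithm. Against an oblivious adversary, we hide several long jobs at random instead.

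**Theorem 1.** *For $m\ge2$, no randomized algorithm is better than $(2-3/\sqrt m)$-competitive, even if all testing times are $1$. This holds under sequential assignment, and in the timed model with or without preemption.*

The proof is in Appendix A.1.

### 2.2 SHB Algorithm

The algorithm is named after its three sets of jobs: the *sample* $S$, the *high* jobs $H$ and the *bounded* jobs $B$.

Let $K$ be the largest even integer with $K^4\le m/\ln m$. If $K<100$, we use Greedy. From now on let $K\ge100$ and $\eta=1/K$, so that
$$\eta^4m\ge\ln m,\qquad \eta m\ge K^3. \tag{3}$$

**Labels.** Each job independently receives a label $y_j$. The label is $0$ with probability $\eta^2$, and otherwise it is uniform on $\{\eta,2\eta,\dots,1\}$. Jobs are assigned in order of non-decreasing labels, with ties broken uniformly at random.

**The sample.** The jobs with label $0$ form $S$. Each of them is tested and put on a least-loaded machine. We then compute
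$$T=\max\left(\max_{j\in S}\rho_j,\ \frac{\sum_{j\in S}\rho_j}{(1-14\eta)\,\eta^2m}\right),$$
where $T=0$ if $S$ is empty. If $T=0$, Greedy schedules the remaining jobs. Otherwise we **rescale time so that $T=1$**. A remaining job belongs to $H$ if $u_j>1$, and to $B$ otherwise.

A machine is *spare* if its load from the sample is at most $\eta$. To *open* a machine means to take a spare machine that has not been opened before. The *height* of an opened machine is its load without the sample jobs. If a machine has to be opened and none is left, Greedy schedules all remaining jobs. We call this the *fallback*.

**High jobs.** These jobs have their own machines, called $H$-machines. Let $P$ be the maximum of $1$ and the values $\rho_i$ of all high jobs tested so far. A job $j\in H$ is handled in two steps.

1. If $y_j>t_j$ and the lowest $H$-machine has height at most $y_j$, choose that machine. Otherwise open a new $H$-machine.
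2. Let $s\le y_j$ be the height of the chosen machine. If $s+t_j>1$ and $s+u_j\le1+P$, run $j$ untested. Otherwise test it.

**Bounded jobs.** These jobs are divided into the classes of Table 2. Each class has a *cap* $v\le1$ with $u_j\le v$ for all its jobs. In types 3 and 4 there is one class for each $k\in\{3,4,5\}$. In types 5–7, the cap is $u_j$ rounded up to a multiple of $\eta$, there is one class for each cap, and $\sigma=1-v$.

**Table 2.** Classes of bounded jobs

| Type | Upper bound | Cap | Testing time | Kind of machine |
|---|---|---|---|---|
| 1 | $u_j\le1/3$ | $1/3$ | $t_j\ge3u_j/5$ | plain |
| 2 | $u_j\le1/3$ | $1/3$ | $t_j<3u_j/5$ | testing |
| 3 | $2/(k+1)<u_j\le2/k$ | $2/k$ | $t_j\ge1/k$ | plain |
| 4 | $2/(k+1)<u_j\le2/k$ | $2/k$ | $t_j<1/k$ | testing |
| 5 | $u_j>2/3$ | $v$ | $t_j\le\sigma$ | testing |
| 6 | $u_j>2/3$ | $v$ | $\sigma<t_j\le2\sigma$ | testing |
| 7 | $u_j>2/3$ | $v$ | $t_j>2\sigma$ | plain with probability $\sigma/v$, else testing |

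Each class has at most one *active* machine. A job goes to the active machine of its class, and a new one is opened if there is none. The kind of a machine is fixed when it is opened, using an independent coin in type 7.

- A *plain* machine runs every job untested.
- A *testing* machine of height $s$ tests job $j$ if $s+t_j+u_j\le2$. Otherwise it runs $j$ untested and is then closed.
- A machine of either kind is also closed as soon as its height exceeds $2-v$.

A closed machine is no longer active. This completes the description of the algorithm.

**Theorem 2.** *Under sequential assignment and for arbitrary testing times, the non-preemptive SHB algorithm satisfies*
$$\mathbb E[\mathrm{ALG}]\le(2+50\eta)\,R$$
*whenever $K\ge100$. In particular, it is $\big(2+O((\log m/m)^{1/4})\big)$-competitive, even against the preemptive optimum.*

*Proof.* Let $R'=\max(R,T)$. We call the sample *good* if $W(T)\le(1-13\eta)m$. Our first proposition is stated in the original time scale.

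**Proposition 1.**

(a) *After the sample, every load is at most $(2+\eta)T$, and at least $(1-2\eta)m$ machines have load at most $\eta T$.*

(b) *The sample is good with probability at least $1-\eta$.*

(c) $\mathbb E[R']\le(1+18\eta)R$.

Now condition on a sample with $T>0$ and rescale to $T=1$. The sets $H$ and $B$ and all classes are then fixed. The remaining labels are independent and uniform on $\{\eta,\dots,1\}$, and the remaining jobs come in uniformly random order. Let $W_H$ and $W_B$ be the sums of $\min(\rho_j,1)$ over $H$ and $B$.

We analyze the *unlimited run*, in which spare machines never run out. It agrees with the real run until the fallback. The next two propositions refer to this run, conditioned on the sample.

**Proposition 2.**

(a) *If $h$ is the largest final height of an $H$-machine, or $0$ if there is none, then $\mathbb E[\max(2,h)]\le2R'+2\eta$.*

(b) *If the sample is good, then with probability at least $1-\eta$, at most $W_H+2\eta m$ machines are opened for $H$.*

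**Proposition 3.**

(a) *Every machine opened for $B$ has height at most $2$.*

(b) *If the sample is good, then with probability at least $1-\eta$, at most $W_B+9\eta m$ machines are opened for $B$.*

The propositions are proved in Appendices A.2–A.4. By their parts (a), all loads before the fallback are at most $M=\eta+\max(2,h)$, and
$$\mathbb E[M\mid S]\le2R'+3\eta\le(2+3\eta)R'.$$
If the sample is good, then with probability at least $1-2\eta$ the unlimited run opens at most
$$W_H+W_B+11\eta m\le(1-2\eta)m$$
machines. In that case there is no fallback, by Proposition 1(a). Using (2), we obtain
$$\mathbb E[\mathrm{ALG}\mid S]\le(2+3\eta)R'+2\varphi R\cdot\begin{cases}2\eta&\text{if $S$ is good,}\\ 1&\text{otherwise.}\end{cases} \tag{4}$$

Inequality (4) does not depend on the time scale. It also holds if $T=0$. Then the sample creates no load, so $\mathrm{ALG}\le2\varphi R$. If such a sample is good, fewer than $m$ jobs have $\rho_j>0$. Greedy then starts every job at time $0$, and $\mathrm{ALG}\le\varphi R$.

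We average (4) over $S$. Proposition 1(b), (c) and $\eta\le1/100$ give
$$\mathbb E[\mathrm{ALG}]\le(2+3\eta)(1+18\eta)R+6\varphi\eta R\le(2+50\eta)R.\qquad\square$$

## 3 Results for the Fully-Online Setting

Now $t_j$ and $u_j$ are revealed only when job $j$ arrives. Its mode and machine must be chosen at once, and a test result is revealed before the next arrival. Following [3], we speak of the *secretary model* if the jobs are fixed in advance, arrive in uniformly random order, and $n$ is known.

**Theorem 3.** *For fully-online non-preemptive scheduling with arbitrary testing times in the secretary model, the optimal randomized competitive ratio lies between $2-3/\sqrt m$ and $2+O((\log m/m)^{1/4})$.*

*Proof.* Draw $n$ independent labels, sort them, and give the $i$-th smallest label to the $i$-th arriving job. Since the arrival order is uniform, the labels and the order have the same joint distribution as in Section 2.2. Every decision of SHB depends only on the labels, its coins, the current job and the jobs already assigned. Hence Theorem 2 applies.

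Conversely, an algorithm for the secretary model can be run on a shuffled list of known jobs. Hence Theorem 1 applies as well. $\square$

## 4 Conclusion

Under sequential assignment, the optimal randomized ratio for non-preemptive scheduling with testing tends to $2$ as the number of machines grows. This is the value that the Two Phases algorithm of [2] reaches with preemption. The same limit holds for fully-online arrivals in the secretary model.

Our algorithm uses the results of the sample to choose jobs that start near time $0$, so the proof does not cover the timed model. It would be interesting to know whether the limit is $2$ there too. We also leave open whether ratio $2$ is attainable for every $m$, and whether Theorem 3 remains true when $n$ is unknown.

## References

1. S. Albers, A. Eckl: Explorable uncertainty in scheduling with non-uniform testing times. WAOA 2020. arXiv:2009.13316
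2. S. Albers, A. Eckl: Scheduling with testing on multiple identical parallel machines. WADS 2021. arXiv:2105.02052
3. S. Albers, M. Janke: Scheduling in the secretary model. arXiv:2103.16340 (2021)
4. C. Dürr, T. Erlebach, N. Megow, J. Meißner: An adversarial model for scheduling with testing. Algorithmica 82, 3630–3675 (2020)
5. M. Gong, Z.-Z. Chen, G. Lin, L. Wang: Randomized algorithms for fully online multiprocessor scheduling with testing. arXiv:2305.01605 (2023)
6. M. Gong et al.: Multiprocessor scheduling with testing: improved online algorithms and numerical experiments. Ratios as reported in [5, Section 1.2]
7. M. Gong, G. Lin: Improved approximation algorithms for multiprocessor scheduling with testing. FAW 2021
8. R. L. Graham: Bounds for certain multiprocessing anomalies. Bell System Technical Journal 45, 1563–1581 (1966)
9. B. Krekelberg, A. H.-H. Liu, F.-H. Liu, P. W. H. Wong, X.-O. Zhang: The power of amortization on minimizing total completion time with explorable uncertainty. arXiv:2503.13357 (2025)
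10. C. C. Lee, D. T. Lee: A simple on-line bin-packing algorithm. Journal of the ACM 32, 562–572 (1985)
11. V. Rozhoň: Test or run? Scheduling jobs of unknown length. arXiv:2608.30911 (2026)
12. D. B. Shmoys, J. Wein, D. P. Williamson: Scheduling parallel machines on-line. SIAM Journal on Computing 24, 1313–1331 (1995)

## A Proofs

### A.1 Proof of Theorem 1

Take $m^2$ jobs with $t_j=1$ and $u_j=2m$. Independently, each job is *long*, with $p_j=m-1$, with probability $q=m^{-3/2}$. Otherwise $p_j=0$.

Let $N$ be the number of long jobs. An offline schedule can test all jobs, spread the long ones evenly and add the others greedily. Its makespan is at most
$$\max\Big(m\lceil N/m\rceil,\ \big\lceil (m^2+N(m-1))/m\big\rceil\Big)\le m+N.$$
Thus $\mathbb E[\mathrm{OPT}]\le m+\sqrt m$.

Fix a deterministic algorithm. We may assume that it tests every job, because a tested run fits into the time of an untested one. The tests alone give $\mathrm{ALG}\ge m$.

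Let $d\in\{2,\dots,m-1\}$. At most $md$ tests end by time $d$, so at least $m(m-d)$ tests end later. Whether a test ends after $d$ is determined before its result is revealed, and each result is independent of those revealed earlier. The probability that the first $m(m-d)$ such tests find no long job is therefore
$$(1-q)^{m(m-d)}\le e^{-(m-d)/\sqrt m}.$$
If one of them finds a long job, then $\mathrm{ALG}\ge m-1+d$. Hence
$$\mathbb E[\mathrm{ALG}]\ge m+\sum_{d=2}^{m-1}\Big(1-e^{-(m-d)/\sqrt m}\Big)\ge2m-2-\sqrt m.$$
By averaging over its random choices, the same bound holds for a randomized algorithm. Its ratio is thus at least
$$\frac{2m-2-\sqrt m}{m+\sqrt m}\ge2-\frac3{\sqrt m}.\qquad\square$$

### A.2 Proof of Proposition 1

(a) By (1), a sample job takes time at most $2\rho_j\le2T$. The whole sample takes time at most $2\sum_{j\in S}\rho_j\le2\eta^2mT$. So every sample job starts by time $2\eta^2T\le\eta T$, and at most $2\eta m$ machines have load above $\eta T$.

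(b) If $W(0)\le(1-13\eta)m$, every sample is good. Otherwise choose $x>0$ with $W(x)=(1-13\eta)m$, and let
$$Z=\sum_{j\in S}\min(\rho_j/x,1).$$
This is a sum of independent variables in $[0,1]$ with mean $\mu=(1-13\eta)\eta^2m$. The Chernoff bound and (3) give
$$\Pr[Z<\mu-\eta^3m]\le e^{-\eta^6m^2/(2\mu)}\le e^{-\eta^4m/2}\le m^{-1/2}\le\eta.$$
Outside this event, $\sum_{j\in S}\rho_j\ge xZ\ge x(1-14\eta)\eta^2m$. Then $T\ge x$, so $W(T)\le W(x)$ and the sample is good.

(c) The variable $A=\sum_{j\in S}\rho_j/(\eta^2m)$ has mean $L\le R$, and
$$\operatorname{Var}A\le\frac{\sum_j\rho_j^2}{\eta^2m^2}\le\frac{R^2}{\eta^2m}\le\eta^2R^2.$$
Hence $\mathbb E[\max(A,R)]\le R+\mathbb E|A-L|\le(1+\eta)R$. The claim follows from $R'\le\max(A,R)/(1-14\eta)$ and $\eta\le1/100$. $\square$

### A.3 Proof of Proposition 2

All starting and finishing times in this proof are heights. Every high job starts at some $s\le y_j\le1$, and $1\le P\le R'$ holds throughout.

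**(a)** Let $\delta=R'-1\ge0$. Call a high job *harmful* if it is bad, is tested, and has $s+t_j>1$. Every other high job ends by $1+R'$:

- An untested job ends by $1+P$.
- A tested job with $s+t_j\le1$ ends by $1+p_j$.
- A tested job that is not bad ends at $s+\rho_j$.

By the testing rule, a harmful job satisfies
$$s+u_j>1+P\ge2,\qquad u_j=\rho_j\le R'. \tag{5}$$

*Case 1: $\delta\ge1$.* A harmful job with $t_j\le1$ ends by $2+R'\le2R'$. A harmful job with $t_j>1$ gets a new machine and ends by $2\rho_j\le2R'$. Thus $\max(2,h)\le2R'$ always holds.

*Case 2: $\delta<1$.* By (5), a harmful job has $s>1-\delta>0$. It did not get a new machine, so $t_j<y_j\le1$. Moreover, $y_j\ge s>1-\delta$ and $2y_j>s+t_j>1$.

Write $\lfloor x\rfloor_\eta$ for $x$ rounded down to a multiple of $\eta$, and define
$$\beta=\max\big(\tfrac12,\lfloor1-\delta\rfloor_\eta\big),\qquad a_j=\max\big(\tfrac12,\lfloor t_j\rfloor_\eta\big).$$
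These numbers are multiples of $\eta$, because $K$ is even. We have shown that
$$j\text{ is harmful}\ \Longrightarrow\ y_j>\max(\beta,a_j). \tag{6}$$
A harmful job ends by $1+t_j+R'\le1+R'+\eta+a_j$. Let $X$ be the largest $a_j$ of a harmful job, or $0$ if there is none. Then
$$\max(2,h)\le1+R'+\eta+X. \tag{7}$$

Only bad high jobs with $t_j<1$ can be harmful. Number these jobs $1,2,\dots$ by non-increasing upper bound. Let $D_i$ be the event $y_i\le\min(\beta,a_i)$. Its probability is $d_i=\min(\beta,a_i)$.

We claim that if $D_i$ occurs, then no job $j>i$ is harmful. First, job $i$ is tested. Indeed, if $y_i\le t_i$, it starts at $s=0$, so $s+t_i<1$. Otherwise $t_i<y_i\le a_i$, which forces $a_i=\frac12$ and $s+t_i<2y_i\le1$. From then on, $P\ge\rho_i=u_i\ge u_j$. If $j$ were harmful, (6) would give $y_j>\beta\ge y_i$, so $j$ would be assigned after $i$. Its starting height $s$ would satisfy $s+u_j\le1+P$, contradicting (5). This proves the claim.

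The claim, (6) and the independence of the labels give
$$\mathbb E[X]\le\sum_ja_j\big(1-\max(\beta,a_j)\big)\prod_{i<j}(1-d_i).$$
For each $j$ we have
$$a_j\big(1-\max(\beta,a_j)\big)\le(1-\beta)\,d_j.$$
For $a_j\le\beta$ this is an equality. For $a_j>\beta$ it holds because $x(1-x)$ is decreasing on $[\frac12,1]$. Consequently,
$$\mathbb E[X]\le(1-\beta)\sum_jd_j\prod_{i<j}(1-d_i)\le1-\beta\le\delta+\eta.$$
With (7), we obtain $\mathbb E[\max(2,h)]\le1+R'+\delta+2\eta=2R'+2\eta$.

**(b)** We first show that if an $H$-machine has height above $y\le1$, then the optimal running times of its jobs sum to more than $y$. This is clear if each of its jobs takes time exactly $\rho_j$. Otherwise consider the first job $j$ that takes longer. If $j$ is tested, then it is bad and $\rho_j=u_j>1$. If $j$ is untested, then $s+\rho_j\ge s+t_j>1$, and $s$ is the total optimal running time of its predecessors.

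For $y\in\{0,\eta,\dots,1\}$ and $j\in H$, define
$$f_j(y)=\begin{cases}\min(\rho_j/y,1)&\text{if }y_j\le y,\\ 1&\text{if }y<y_j\le t_j,\\ 0&\text{otherwise.}\end{cases}$$
The first case does not occur for $y=0$.

Call the opening of a machine by job $j$ *forced* if $y_j>t_j$. Let $y^*$ be the label at the last forced opening, or $0$ if there is none. Just before that opening, every $H$-machine has height above $y^*$ and holds only jobs with labels at most $y^*$. By the first paragraph, the jobs on each of these machines contribute at least $1$ to $\sum_jf_j(y^*)$.

Each later opening is caused by a further job with $y^*\le y_j\le t_j\le\rho_j$, and such a job has $f_j(y^*)=1$. The number of $H$-machines is therefore at most $1+\sum_jf_j(y^*)$.

For fixed $y$, the variables $f_j(y)$ are independent and lie in $[0,1]$. Since $t_j\le\rho_j$,
$$\mathbb E[f_j(y)]\le\min(\rho_j,y)+\max\big(0,\min(t_j,1)-y\big)\le\min(\rho_j,1).$$
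Their sum thus has mean and variance at most $W_H\le m$. We apply Chebyshev's inequality to each of the $K+1$ values of $y$. By (3), the probability that some sum exceeds $W_H+\eta m$ is at most
$$\frac{K+1}{\eta^2m}\le\frac{2\eta}{\ln m}\le\eta.$$
Otherwise at most $W_H+\eta m+1\le W_H+2\eta m$ machines are opened. $\square$

### A.4 Proof of Proposition 3

**(a)** An active machine has height at most $2-v$, so an untested job ends by height $2$. A tested job ends by $s+t_j+u_j\le2$.

**(b)** Let $w$ denote the sum of the optimal running times on a machine. Since $\rho_j\le1$ for $j\in B$, the values $w$ add up to $W_B$. For a testing machine, let $g$ be the total testing time of its tested bad jobs. The first job on a testing machine is always tested, because $t_j+u_j\le2$.

Every closed testing machine satisfies
$$w+g>2-v. \tag{8}$$
If all its jobs are tested, then $w+g$ is at least its height, which exceeds $2-v$. Otherwise only its last job $j$ is untested. If $j$ starts at $s$, then $w+g\ge s+t_j>2-u_j\ge2-v$.

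*Types 1–6.* We show that every closed machine has $w\ge1-\eta$.

1. Each job has $\rho_j\ge\frac35u_j$, and the height exceeds $\frac53$. So $w>1$.
2. We have $g\le\frac35w$. By (8), $\frac85w>\frac53$, so $w>1$.
3. The height exceeds $2-\frac2k$, which requires at least $k$ jobs. Each has $\rho_j\ge\frac1k$, so $w\ge1$.
4. Suppose that $w<1$. A bad job has $\rho_j>\frac2{k+1}$, so there are at most $\lfloor k/2\rfloor$ of them. By (8), $w>2-\frac2k-\frac{\lfloor k/2\rfloor}k$. For $k=3,4,5$ the right side is $1$, $1$ and $\frac65$, a contradiction.
5. Two bad jobs give $w>\frac43$. Otherwise $g\le\sigma$, and (8) gives $w>2-v-\sigma=1$.
6. If no bad job is tested, (8) gives $w>1$. Otherwise note that a single job reaches height at most $2\sigma+v=2-v$ and does not close the machine. So the machine holds a bad job and another job, and $w>(v-\eta)+\sigma=1-\eta$.

Let $W_7$ be the part of $W_B$ due to type 7. There are at most $K/2$ caps above $\frac23$, so types 1–6 have at most $K+8$ classes. Each class has at most one machine that is not closed. Using $W_B\le m$ and (3), these types open at most
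$$\frac{W_B-W_7}{1-\eta}+K+8\le W_B-W_7+3\eta m \tag{9}$$
machines.

*Type 7.* Here a machine of either kind can fall short, and the coin balances the two. We give each machine a *score* in $[0,2]$. If only one job of the class remains when the machine is opened, counting the job that opens it, the score is $1$. Otherwise the score is defined as follows.

- A plain machine receives at least two jobs, because $v\le2-v$. Each of the first two contributes $v$ if it is bad, and $\sigma$ otherwise.
- A testing machine scores $v$ if its first job is bad, and $1+\sigma$ otherwise.

A machine that is not the last of its class is closed, and it satisfies
$$w\ge\text{score}-2\eta. \tag{10}$$
To see this, recall that every job of the class has $\rho_j\ge t_j>2\sigma$ and every bad job has $\rho_j>v-\eta$. This settles plain machines, and testing machines whose first job is bad. Consider any other testing machine. If it tests a bad job later, then $w>2\sigma+v-\eta=1+\sigma-\eta$. If it does not, then (8) gives $w>2-v=1+\sigma$.

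We expose the type 7 machines class by class, and within a class in order of opening. For each machine we reveal its coin and its jobs. The orders within different classes are independent, and the closing of a machine depends only on its kind and the jobs already on it. Hence, given the machines exposed so far, the remaining jobs of the current class are in uniformly random order.

If at least two jobs remain, each of the next two is therefore bad with the same probability $q$. The conditional expectation of the next score is
$$\frac\sigma v\cdot2\big(qv+(1-q)\sigma\big)+\Big(1-\frac\sigma v\Big)\big(qv+(1-q)(1+\sigma)\big).$$
At $q=1$ this equals $\sigma+v=1$. At $q=0$ it equals
$$\frac{2\sigma^2+(1-2\sigma)(1+\sigma)}{v}=\frac{1-\sigma}{v}=1.$$
The expression is affine in $q$, so it always equals $1$.

Let $Z_1,Z_2,\dots$ be the scores in order of exposure, continued by $Z_i=1$ after the last machine. Then the values $1-Z_i$ are martingale differences in $[-1,1]$.

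Put $N=\lceil W_7+6\eta m\rceil\le2m$, and suppose that at least $N$ machines of type 7 are opened. At most $K/2$ machines are the last of their class, so (10) gives
$$W_7\ge\sum_{i\le N}Z_i-2\eta N-K.$$
It follows that
$$\sum_{i\le N}(1-Z_i)\ge6\eta m-4\eta m-K\ge\eta m.$$
The left side has mean $0$ and variance at most $2m$. By Chebyshev's inequality and (3), this event has probability at most $2/(\eta^2m)\le\eta$.

Outside this event, type 7 opens at most $N-1\le W_7+6\eta m$ machines. Adding (9) gives at most $W_B+9\eta m$ machines in total. $\square$
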